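# A LYAPUNOV FUNCTION FOR THE BFGS METHOD WITH APPLICATION TO SMOOTH UNIFORMLY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd and Nocedal proved that the BFGS method, with a class of line searches that includes backtracking, converges R-linearly on twice continuously differentiable, uniformly convex problems. They also proved that the rate is Q-superlinear if the Hessian is Lipschitz continuous at the minimizer and unit steps are eventually taken. A short, self-contained proof of this theorem is given. Under the Lipschitz assumption, their trace-determinant function plus a multiple of the objective is shown to decrease at every iteration. This yields the Dennis–Moré condition directly, with no counting of good iterates and no preliminary rate of convergence. The same argument covers Hölder continuous Hessians.

**Key words.** BFGS method, superlinear convergence, Lyapunov function, line search

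**AMS subject classifications.** 65K05, 90C53

**1. Introduction.** This paper gives a simpler proof of the convergence theorem of Byrd and Nocedal [2] for the BFGS method. To minimize $f:\mathbf R^n\to\mathbf R$, the method starts from a point $x_1$ and a symmetric positive definite matrix $B_1$, and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{1.1}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{1.2}$$

Here $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $\alpha_k>0$ comes from a line search.

Powell [9] proved global convergence on convex problems with Wolfe steps by following the trace and determinant of $B_k$, and Werner [11] treated further line searches. Byrd and Nocedal merged the two quantities into one function $\psi$ and included backtracking. For uniformly convex $f$ with Hessian Lipschitz at the minimizer $x_*$, they reach the Dennis–Moré condition [3] in three stages:

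1. A first analysis of $\psi$ shows that a fixed fraction of the iterations are good.
2. This gives a linear rate, and hence $\sum\|x_k-x_*\|<\infty$.
3. A second analysis of $\psi$, in other coordinates, turns this summability into the Dennis–Moré condition.

The textbook account [8, §6.4] takes the summability as a hypothesis of its superlinear theorem. The recent analyses of Rodomanov [10] and of Jin, Jiang, and Mokhtari [5] give explicit rates, but they too prove linear convergence first and feed it into a second argument.

We replace the three stages by a one-step inequality. Under the same assumptions, and in coordinates in which $\nabla^2f(x_*)=I$, there is a constant $K$ such that

$$\psi(B_{k+1})+Kf(x_{k+1})\le\psi(B_k)+Kf(x_k)-\tfrac12\phi_k\qquad\text{for all }k\ge1. \tag{1.3}$$

The number $\phi_k\ge0$ measures the error of $B_k$ along $s_k$, and $\phi_k\to0$ gives the Dennis–Moré condition. The reason for (1.3) is simple. If $\phi_k$ is large, the update lowers $\psi$. If it is not, the line search removes a fixed fraction of $f(x_k)-f(x_*)$, and this pays for any rise in $\psi$.

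Potentials that add a matrix error to an optimality error have been used for other quasi-Newton methods. Kovalev, Gower, Richtárik, and Rogozin [6] use them locally for a randomized method. Kumada, Marumo, and Takeda [7, §6.3] use one for a method whose gradient safeguard contracts the optimality gap at every step. The classical method has no such safeguard, and the point of (1.3) is that none is needed.

Section 2 collects the algebra of the update. The convergence theorem is proved in §3 and applied to specific line searches in §4. No proof relies on a cited result. Norms are Euclidean.

**2. An identity for the BFGS update.** For vectors $s,z$ with $s^Tz>0$, define

$$q=\frac{s^Tz}{\|s\|^2},\qquad a=\frac{\|z\|^2}{s^Tz},\qquad \phi(s,z)=a-1-\ln q. \tag{2.1}$$

These numbers do not change when $s$ and $z$ are multiplied by the same nonzero scalar. The Cauchy–Schwarz inequality gives $q\le\|z\|/\|s\|\le a$.

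The function $\omega(t)=t-1-\ln t$ is nonnegative, vanishes only at $t=1$, and tends to infinity at both ends of $(0,\infty)$. For a symmetric positive definite matrix $B$ with eigenvalues $\lambda_i$, let

$$\psi(B)=\operatorname{tr}B-n-\ln\det B=\sum_{i=1}^n\omega(\lambda_i)\ge0.$$

A bound on $\psi(B)$ thus bounds both $\|B\|$ and $\|B^{-1}\|$. Up to the constant $n$, this is the function of [2]. The function $\phi$ and the symmetric form of identity (2.2) below are taken from Rodomanov [10, Lemma 2.1].

LEMMA 2.1. *The function $\phi$ is nonnegative and has the following properties.*

(i) *If $\phi(s,z)\le T$, then $q\ge e^{-1-T}$ and $a\le2(1+T)$.*

(ii) *$\phi(s,z)\le\|z-s\|^2/s^Tz$.*

(iii) *If $\phi(s_k,z_k)\to0$, then $\|z_k-s_k\|/\|s_k\|\to0$.*

*Proof.* We have $\phi=(a-q)+\omega(q)$, a sum of nonnegative terms. Part (i) follows from $a>0$ and $\ln q\le q/2\le a/2$. Since $-\ln q\le1/q-1$, we get $\phi\le a-2+1/q$, which is (ii). If $\phi\to0$, then $\omega(q)\to0$ and $a-q\to0$. Hence $q\to1$, $a\to1$, and $\|z-s\|^2/\|s\|^2=aq-2q+1\to0$. □

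From now on we write

$$\psi_k=\psi(B_k),\qquad\phi_k=\phi(s_k,B_ks_k),\qquad\chi_k=\phi(s_k,y_k),$$

and $q_k,a_k$ denote the numbers (2.1) for the pair $(s_k,B_ks_k)$.

LEMMA 2.2. *If $B_k$ is symmetric positive definite and $s_k^Ty_k>0$, then $B_{k+1}$ is symmetric positive definite and*

$$\psi_{k+1}=\psi_k-\phi_k+\chi_k. \tag{2.2}$$

*Proof.* Drop the index, scale $(s,y)$ so that $\|s\|=1$, and take $s$ as the first vector of an orthonormal basis. Then $B-Bss^TB/s^TBs=\operatorname{diag}(0,S)$, where $S$ is the positive definite Schur complement of the $(1,1)$ entry of $B$. (If $n=1$, then $S$ is empty, with determinant $1$.)

For $s^Tz>0$, the matrix

$$B(z)=\operatorname{diag}(0,S)+zz^T/s^Tz$$

has $(1,1)$ entry $q=s^Tz$, and the Schur complement of this entry is again $S$. So $B(z)$ is positive definite, with trace $\operatorname{tr}S+a$ and determinant $q\det S$. It follows that $\psi(B(z))-\phi(s,z)$ is independent of $z$. Now compare $z=Bs$, which gives the old matrix, with $z=y$, which gives the new one. □

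Suppose that, for some $m,M>0$ and all $k$,

$$s_k^Ty_k\ge m\|s_k\|^2>0,\qquad\|y_k\|^2\le Ms_k^Ty_k. \tag{2.3}$$

Then $m\le M$, and $\chi_k\le C$ for the positive constant $C=M-\ln m$. Summing (2.2) and using $\psi_{k+1}\ge0$ gives

$$\sum_{j=1}^k\phi_j\le k(\psi_1+C). \tag{2.4}$$

The two general results on the update in [2], Theorems 2.1 and 3.2 there, now take a few lines each. They hold for arbitrary sequences $\{s_k\}$ and $\{y_k\}$. We include them for completeness; neither is used in §3.

THEOREM 2.1. *Let $B_1$ be symmetric positive definite, and let (1.2) and (2.3) hold. For every $p\in(0,1)$ there are $\beta_1,\beta_2,\beta_3>0$ such that, for every $k$, at least $\lceil pk\rceil$ indices $j\le k$ satisfy*

$$\frac{s_j^TB_js_j}{\|s_j\|\,\|B_js_j\|}\ge\beta_1,\qquad\beta_2\le q_j\le\beta_3,\qquad\beta_2\le\frac{\|B_js_j\|}{\|s_j\|}\le\frac{\beta_3}{\beta_1}.$$

*Proof.* Let $T=(\psi_1+C)/(1-p)$. By (2.4), at most $(1-p)k$ indices $j\le k$ have $\phi_j>T$. For all the others, Lemma 2.1(i) gives

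$$\beta_2:=e^{-1-T}\le q_j\le\|B_js_j\|/\|s_j\|\le a_j\le2(1+T)=:\beta_3.$$

Take $\beta_1=\beta_2/\beta_3$, which is less than $1$. □

For any symmetric positive definite $A$, the update (1.2) is preserved by the substitution

$$s_k\mapsto A^{1/2}s_k,\qquad y_k\mapsto A^{-1/2}y_k,\qquad B_k\mapsto A^{-1/2}B_kA^{-1/2}. \tag{2.5}$$

THEOREM 2.2. *Let $B_1$ and $A$ be symmetric positive definite, and let (1.2) hold with $s_k^Ty_k>0$. If $\epsilon_k=\|y_k-As_k\|/\|s_k\|$ satisfies $\sum\epsilon_k^2<\infty$, then $\|(B_k-A)s_k\|/\|s_k\|\to0$, and $\|B_k\|$ and $\|B_k^{-1}\|$ are bounded.*

*Proof.* By (2.5) we may take $A=I$. For large $k$ we have $s_k^Ty_k\ge\|s_k\|^2/2$, so $\chi_k\le2\epsilon_k^2$ by Lemma 2.1(ii). Summing (2.2) shows that $\psi_k$ is bounded and $\sum\phi_k<\infty$. Apply Lemma 2.1(iii). □

The hypothesis in [2] is the stronger condition $\sum\epsilon_k<\infty$. We claim no novelty for the square: a quadratic condition of this type is used with the same function $\psi$ by An [1].

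**3. Global and superlinear convergence.** We write $g=\nabla f$, $G=\nabla^2f$, and $f_k=f(x_k)$, and work under the hypotheses of [2].

*Assumptions* 3.1. The function $f$ is twice continuously differentiable, the set $D=\{x:f(x)\le f_1\}$ is convex, and there are $m,M>0$ with $mI\preceq G(x)\preceq MI$ on $D$.

The line search is required to give, at each iteration, at least one of the inequalities

$$f_k-f_{k+1}\ge\eta_1\frac{(g_k^Td_k)^2}{\|d_k\|^2},\qquad f_k-f_{k+1}\ge\eta_2|g_k^Td_k|, \tag{3.1}$$

where $\eta_1,\eta_2>0$ are fixed.

By Taylor's theorem,

$$f(v)\ge f(x)+g(x)^T(v-x)+\tfrac m2\|v-x\|^2\qquad(x,v\in D).$$

Hence $D$ is compact, $f$ has a unique minimizer $x_*$, and, with $f_*=f(x_*)$,

$$\frac m2\|x-x_*\|^2\le f(x)-f_*\le\frac{\|g(x)\|^2}{2m}\qquad(x\in D). \tag{3.2}$$

If some $g_k$ vanishes, the method stops at $x_*$, so we assume that none does. If $x_k\in D$ and $B_k$ is positive definite, then (3.1) gives $f_{k+1}<f_k$. Thus $s_k\ne0$, the step stays in $D$, and

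$$y_k=\bar G_ks_k,\qquad\bar G_k=\int_0^1G(x_k+ts_k)\,dt.$$

Since $\bar G_k\succeq mI$ and $\bar G_k^2\preceq M\bar G_k$, conditions (2.3) hold. By Lemma 2.2 and induction, the method is well defined.

Denote the optimality gap and its relative decrease by

$$\Delta_k=f_k-f_*,\qquad\delta_k=1-\Delta_{k+1}/\Delta_k\in(0,1).$$

The next lemma says that $\phi_k$ and $\delta_k$ cannot both be small. Related bounds on the decrease appear in [2, §3] and [10, §4].

LEMMA 3.1. *Under Assumptions 3.1 and (3.1), for each $T>0$ there is $c>0$ such that*

$$1\le\frac{\phi_k}{T}+\frac{\delta_k}{c}\qquad\text{for all }k. \tag{3.3}$$

*Proof.* We may suppose that $\phi_k\le T$. The pair $(s_k,B_ks_k)$ is a multiple of $(d_k,-g_k)$, so

$$|g_k^Td_k|=\|g_k\|^2/a_k,\qquad(g_k^Td_k)^2/\|d_k\|^2=q_k\|g_k\|^2/a_k.$$

By (3.1), (3.2), and Lemma 2.1(i),

$$\delta_k\ge\frac{2m\min\{\eta_1q_k,\eta_2\}}{a_k}\ge\frac{m\min\{\eta_1e^{-1-T},\eta_2\}}{1+T}=:c.\qquad\square$$

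We come to the main theorem. It contains Corollaries 3.1 and 3.2 of [2] and the superlinear rate deduced from them. The Lipschitz case is $\gamma=1$; the extension to $\gamma<1$ is noted in [2] without proof.

THEOREM 3.1. *Let Assumptions 3.1 hold, let $B_1$ be any symmetric positive definite matrix, and let the iteration (1.1)–(1.2) satisfy one of the inequalities (3.1) at each step.*

(a) *There is $r\in(0,1)$ such that $f_{k+1}-f_*\le r^k(f_1-f_*)$ for all $k$. Moreover, $\sum\|x_k-x_*\|<\infty$.*

*Suppose also that $\|G(x)-G(x_*)\|=O(\|x-x_*\|^\gamma)$ as $x\to x_*$, for some $\gamma\in(0,1]$. Then:*

(b) *The sequences $\|B_k\|$ and $\|B_k^{-1}\|$ are bounded, and the Dennis–Moré condition holds:*

$$\|(B_k-G(x_*))s_k\|/\|s_k\|\to0.$$

(c) *We have $\|x_k+d_k-x_*\|=o(\|x_k-x_*\|)$, so the convergence is Q-superlinear if $\alpha_k=1$ for all large $k$. In addition,*

$$\frac{f(x_k+d_k)-f_k}{g_k^Td_k}\to\frac12,\qquad\frac{g(x_k+d_k)^Td_k}{g_k^Td_k}\to0. \tag{3.4}$$

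*Proof.* The change of variables $x\mapsto G(x_*)^{1/2}(x-x_*)$, together with (2.5) for $A=G(x_*)$, preserves the iteration. It alters only the constants in the hypotheses and conclusions. We may therefore assume that $x_*=0$ and $G(x_*)=I$. Fix $T=2(\psi_1+C)$, and take $c$ from Lemma 3.1.

(a) *Sum (3.3).* By (2.4) we obtain $\sum_{j\le k}\delta_j\ge ck/2$, and so

$$\Delta_{k+1}=\Delta_1\prod_{j\le k}(1-\delta_j)\le e^{-ck/2}\Delta_1.$$

By (3.2), $\|x_k\|$ is also bounded by a decreasing geometric sequence.

(b) *Multiply (3.3) by $\chi_k$.* We first bound this factor. Since $G$ is bounded on $D$, there is $L_0$ with $\|G(x)-I\|\le L_0\|x\|^\gamma$ on all of $D$. By (3.2), the segment from $x_k$ to $x_{k+1}$ lies in the ball $\|x\|^2\le2\Delta_k/m$. Lemma 2.1(ii) then gives

$$\chi_k\le\|\bar G_k-I\|^2/m\le L\Delta_k^\gamma,\qquad L=L_0^2(2/m)^\gamma/m.$$

We also have $\chi_k\le C\le T/2$. Using one bound in each term of (3.3), we find

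$$\chi_k\le\frac{\chi_k}{T}\phi_k+\frac{\chi_k}{c}\delta_k\le\frac{\phi_k}2+\frac Lc\Delta_k^\gamma\delta_k\le\frac{\phi_k}2+K(\Delta_k^\gamma-\Delta_{k+1}^\gamma),$$

where $K=L/(c\gamma)$ and the last step uses $(1-\delta_k)^\gamma\le1-\gamma\delta_k$. Substituting in (2.2) yields

$$\boxed{\;\psi_{k+1}+K\Delta_{k+1}^\gamma\le\psi_k+K\Delta_k^\gamma-\tfrac12\phi_k.\;} \tag{3.5}$$

Thus $\psi_k+K\Delta_k^\gamma$ is nonnegative and nonincreasing. It follows that $\psi_k$ is bounded and $\phi_k\to0$, and Lemma 2.1(iii) completes the proof of (b).

(c) This is the classical argument of Dennis and Moré [3], [4]. Since $B_kd_k=-g_k$, part (b) says that $\|g_k+d_k\|=o(\|d_k\|)$. Therefore $d_k=-g_k+o(\|g_k\|)$. As $x\to0$,

$$g(x)=x+o(\|x\|),\qquad f(x)=f_*+\tfrac12\|x\|^2+o(\|x\|^2).$$

Since $x_k\to0$, we conclude that $x_k+d_k=o(\|x_k\|)$. Up to errors $o(\|x_k\|^2)$, the quantities $g_k^Td_k$, $f(x_k+d_k)-f_k$, and $g(x_k+d_k)^Td_k$ are then equal to $-\|x_k\|^2$, $-\frac12\|x_k\|^2$, and $0$, respectively. This proves (3.4). □

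For $\gamma=1$, inequality (3.5) is (1.3). Note that the proof of (b) makes no use of (a). Part (c) does not need (a) either: once $\phi_k\to0$, (3.3) gives $\delta_k\ge c/2$ for large $k$, so $x_k\to x_*$.

**4. Backtracking and other line searches.** It remains to check (3.1) for the usual rules; the arguments are standard (compare [2, §4] and [10, §4]). Each rule imposes the Armijo condition

$$f(x_k+\alpha d_k)\le f_k+\eta\alpha g_k^Td_k,\qquad0<\eta<1. \tag{4.1}$$

- *Backtracking* tries $\alpha=1$ first. Until (4.1) holds, it replaces $\alpha$ by a number in $[\tau\alpha,\tau'\alpha]$, where $0<\tau\le\tau'<1$.
- A *Wolfe* search also requires $g(x_k+\alpha d_k)^Td_k\ge\sigma g_k^Td_k$, where $\eta<\sigma<1$.
- A *Goldstein* search has $\eta<\frac12$ and also requires $f(x_k+\alpha d_k)\ge f_k+(1-\eta)\alpha g_k^Td_k$.

LEMMA 4.1. *Let Assumptions 3.1 hold, with $x_k\in D$ and $g_k^Td_k<0$. Then backtracking terminates, and each of the three rules gives one of the inequalities (3.1), with constants independent of $k$.*

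*Proof.* Put $t_k=|g_k^Td_k|/(M\|d_k\|^2)$. By (4.1), the choice $\alpha_k=1$ gives the second inequality in (3.1), and a bound $\alpha_k\ge\kappa t_k$ gives the first with $\eta_1=\eta\kappa/M$.

Condition (4.1) holds strictly for small $\alpha>0$, and it fails for large $\alpha$ because $f$ is bounded below. Let $\bar\alpha$ be the first positive value at which it is an equality. The segment from $x_k$ to $x_k+\bar\alpha d_k$ lies in $D$, so

$$\eta\bar\alpha g_k^Td_k\le\bar\alpha g_k^Td_k+\tfrac M2\bar\alpha^2\|d_k\|^2,$$

that is, $\bar\alpha\ge2(1-\eta)t_k$. Every trial value in $(0,\bar\alpha]$ is accepted. Hence backtracking stops, with either $\alpha_k=1$ or $\alpha_k\ge2\tau(1-\eta)t_k$.

A Wolfe step satisfies $(1-\sigma)|g_k^Ts_k|\le s_k^Ty_k\le M\|s_k\|^2$, so $\alpha_k\ge(1-\sigma)t_k$. For a Goldstein step, Taylor's theorem gives $\eta|g_k^Ts_k|\le\frac M2\|s_k\|^2$, so $\alpha_k\ge2\eta t_k$. □

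COROLLARY 4.1. *Under Assumptions 3.1, the BFGS method with any of the three rules converges R-linearly for every symmetric positive definite $B_1$. The rate is Q-superlinear if, in addition, $G$ is Hölder continuous at $x_*$, $\eta<\frac12$, and the unit step is taken whenever it is acceptable.*

*Proof.* Apply Lemma 4.1 and Theorem 3.1. When $\eta<\frac12$, the limits (3.4) show that each rule accepts $\alpha=1$ for all large $k$. □

A restriction on $\eta$ is necessary for the superlinear rate. If $f(x)=x^2/2$, $B_1=1$, and $\eta>\frac12$, then backtracking rejects every unit step and $|x_{k+1}|\ge(1-\tau')|x_k|$.

**5. Concluding remarks.** The new step in this paper is the passage from (3.3) to (3.5). In the earlier proofs, the errors $\chi_k$ are summed with the help of a previously established rate of convergence. Here each $\chi_k$ is absorbed at the iteration that produces it, by $\phi_k$ and by the decrease in $f$. As a result, the proof of superlinear convergence uses one coordinate system and one monotone quantity. It needs no count of good iterates, no averaging over iterations, and no summability of $\|x_k-x_*\|$.

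The simplification claimed is for the convergence theorem. The proof of Theorem 2.1 is shorter than the one in [2], but it rests on the same averaging idea. We have also not attempted to recover the explicit superlinear rates of [5] and [10], which go beyond the results of [2].
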